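# Optimal approximation of Minty gap functions beyond the concavity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an equilibrium problem whose bifunction is $\mu$-monotone, $\tau$-convex in the second variable ($\tau\ge0$) and $\gamma$-concave in the first. Its regularized Minty gap function $\psi_\alpha$ is known to be finite and convex, and to give an error bound, for $-\tau<\alpha<2\mu+\tau$. The program that defines it, however, is guaranteed to be concave only for $\alpha\le\gamma$. This paper determines how well $\psi_\alpha$ can be approximated when $\gamma<\alpha<2\mu+\tau$. For mixed variational inequalities, one concave program gives its value within the factor $(2\mu+\tau-\gamma)/(2\mu+\tau-\alpha)$. This constant is optimal throughout the range, in the worst case over compact feasible sets. Any smaller fixed factor is NP-hard to achieve. It also requires exponentially many queries, in the dimension, to an oracle that supplies first-order information and solves concave Minty subproblems. For general bifunctions with the same moduli, and no upper bound on the curvature in the second variable, every constant factor is NP-hard to achieve, and no bounded number of queries achieves it even on an interval.

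**Keywords:** Equilibrium problem; Minty gap function; mixed variational inequality; weak concavity; hardness of approximation.

**AMS Subject Classification:** 90C33; 90C60; 47H05; 68Q17.

## 1. Introduction

Gap functions turn equilibrium conditions into optimization programs and measure how far a point is from being a solution. The Minty (or dual) gap function has the advantage of being convex. It underlies solution methods for variational inequalities and equilibria (see, for instance, [1–4]), and it is a standard accuracy measure for monotone problems [5]. Its drawback is that each of its values is the optimum of a program that need not be concave. This paper quantifies that drawback.

We consider the equilibrium problem

$$\text{find } x^*\in C \ \text{ s.t. } \ f(x^*,y)\ge 0,\qquad \forall\, y\in C, \tag{EP}$$

on a nonempty closed convex set $C\subseteq\mathbb R^n$, where $f$ is continuous on $C\times C$ and vanishes on the diagonal. For $\alpha\in\mathbb R$, set

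$$f_\alpha(x,y):=f(x,y)+\alpha\|y-x\|^2/2,\qquad \psi_\alpha(x):=\sup\{\,f_\alpha(y,x)\ :\ y\in C\,\}.$$

Bigi and Passacantando [6] analysed $\psi_\alpha$ through three moduli: the convexity $\tau\ge0$ of $f(x,\cdot)$, the monotonicity $\mu$ of $f$ and the concavity $\gamma$ of $f(\cdot,y)$. Two upper thresholds for $\alpha$ emerge from their work. For $-\tau<\alpha<2\mu+\tau$, the function $\psi_\alpha$ is a finite, strongly convex gap function and gives an error bound whose constant improves as $\alpha$ grows [6, Theorems 4.2, 4.4 and 4.6]. Their descent result [6, Theorem 4.5] requires $\alpha<\gamma$ instead, so that the inner program is strongly concave.

For linear equilibrium problems $\gamma\ge2\mu+\tau$ holds (see [6, Section 3.1]), and the second requirement costs nothing. For nonlinear problems there is in general a window

$$\gamma<\alpha<2\mu+\tau. \tag{1}$$

One may hope that monotonicity makes up for the missing concavity in this window, at least when $\alpha$ is close to $\gamma$.

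The aim of the paper is to find exactly how much monotonicity gives. For mixed variational inequalities it gives the approximation factor

$$\rho:=\frac{2\mu+\tau-\gamma}{2\mu+\tau-\alpha}$$

at the cost of one concave program. Every fixed factor in $(1,\rho)$ is NP-hard to achieve and has query complexity $2^{\Theta(n)}$. For general bifunctions every constant factor is intractable, however small $\alpha-\gamma$ and however large $\mu$ and $\tau$ are. Hence the threshold $\gamma$ for the exact evaluation of $\psi_\alpha$ cannot be raised in either class, and the two classes behave quite differently beyond it.

The difficulty of evaluating Minty gap functions has long been recognized, and it is usually bypassed by cutting planes [1] or by structured representations of the operator [5]. Carlier's inequality [7] bounds the closely related Fitzpatrick function from below through a resolvent. The nearest hardness result that we know is due to Anagnostides et al. [8], who show that deciding whether a Minty solution exists is coNP-complete. That result concerns nonmonotone problems, whereas the instances built here can be strongly monotone and easy to solve. Two ingredients of our lower bounds are classical: hiding a random spherical cap from an oracle [9, 10], and the hardness of maximizing a norm over a polytope [11, 12]. The new ingredient is a way to embed such problems in a variational inequality with prescribed $\tau$, $\mu$ and $\gamma$ and with no loss in the constant.

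Section 2 fixes the classes of problems and the model of computation. Section 3 proves the upper bound and the matching lower bounds for mixed variational inequalities. Section 4 deals with general bifunctions.

## 2. Moduli and oracles

The parametric notions below are those used in [6].

**Definition 1** A function $g$ is $\gamma$-convex on $C$ if $g-\gamma\|\cdot\|^2/2$ is convex on $C$, and $\gamma$-concave on $C$ if $-g$ is $\gamma$-convex on $C$. The bifunction $f$ is $\mu$-monotone on $C$ if $f(x,y)+f(y,x)\le-\mu\|y-x\|^2$ for all $x,y\in C$.

**Definition 2** The class $\mathcal E(\tau,\mu,\gamma)$ consists of the pairs $(f,C)$ such that, on $C$, $f$ is $\mu$-monotone, $f(x,\cdot)$ is $\tau$-convex for all $x\in C$ and $f(\cdot,y)$ is $\gamma$-concave for all $y\in C$. The subclass $\mathcal M(\tau,\mu,\gamma)$ consists of the mixed variational inequalities, that is the pairs with

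$$f(x,y)=\langle F(x),y-x\rangle+h(y)-h(x).$$

In the subclass, the first two conditions mean that $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ and that $h$ is $\tau$-convex. Since $\gamma$ may be negative, the third condition is mild, as the following example shows.

*Example 1* Let $h=0$ and let $C$ have diameter $D$. Suppose that $\langle\nabla F(x)\xi,\xi\rangle\ge\mu\|\xi\|^2$ for all $x\in C$ and $\xi\in\mathbb R^n$, and that the second derivative of $F$ has norm at most $L$ on $C$. The Hessian of $f(\cdot,y)$ is then at most $(LD-2\mu)I$, so $(f,C)\in\mathcal M(0,\mu,2\mu-LD)$.

From now on $\tau\ge0$, $\mu$, $\gamma$ and $\alpha$ are fixed and satisfy (1). We write

$$k:=\frac{\alpha-\gamma}{2}>0,\qquad m:=\frac{2\mu+\tau-\alpha}{2}>0,\qquad\text{so that}\quad \rho=\frac{k+m}{m}.$$

For $(f,C)\in\mathcal E(\tau,\mu,\gamma)$ and $x,y\in C$, monotonicity gives

$$f_\gamma(y,x)\le f_\alpha(y,x)\le-f_{-\tau}(x,y)-m\|y-x\|^2 .$$

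The convex function $f_{-\tau}(x,\cdot)$ has an affine minorant on $C$, hence all the maxima over $C$ considered below are attained.

**Definition 3** Given $r\ge1$, a number $V$ is an $r$-estimate of $\psi_\alpha(x)$ if $V\le\psi_\alpha(x)\le rV$.

**Definition 4** An oracle algorithm knows $C$, $x$ and the four parameters. It obtains information on $f$ through adaptive queries of two kinds:

- (Q1) given $y\in C$, the oracle returns the whole function $f(y,\cdot)$ on $C$ and, if it exists, the whole function $\nabla_1f(y,\cdot)$, where $\nabla_1$ is the gradient in the first variable;
- (Q2) given $z\in C$ and $c\in\mathbb R^n$, the oracle returns the optimal value and some maximizer of the concave program $\max\{f_\gamma(y,z)+\langle c,y\rangle: y\in C\}$.

The algorithm may be randomized. It computes $r$-estimates on a class with $N$ queries if, for every instance in the class and every valid oracle, it makes at most $N$ queries and returns an $r$-estimate with probability at least $2/3$.

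Notice that one query (Q1) suffices to minimize $f_\nu(y,\cdot)$ over $C$ for every $\nu>-\tau$. Thus the model also covers the classical auxiliary problems of [6].

The first lemma reduces the construction of examples to normalized moduli.

**LEMMA 2.1** *(Normalization). Suppose that $0\in C$ and $(g,C)\in\mathcal E(0,m,-2k)$. Let $f:=g+q$, where*

$$q(x,y):=\frac{\alpha-\tau}{2}\langle x,y-x\rangle+\frac\tau2\left(\|y\|^2-\|x\|^2\right).$$

*Then $(f,C)\in\mathcal E(\tau,\mu,\gamma)$ and $\psi_\alpha(0)=\max\{g(y,0):y\in C\}$. If $g(x,y)=\langle G(x),y-x\rangle$, then $(f,C)\in\mathcal M(\tau,\mu,\gamma)$.*

*Proof.* The bifunction $q$ is $\tau$-convex in $y$, $\alpha$-concave in $x$ and $(\alpha-\tau)/2$-monotone. Moduli add under sums, and $\alpha-2k=\gamma$, $m+(\alpha-\tau)/2=\mu$. Moreover, $q(y,0)=-\alpha\|y\|^2/2$, so $f_\alpha(y,0)=g(y,0)$. The last claim is clear from the form of $q$. □

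The second lemma is the usual indistinguishability argument. Concavity makes it work for (Q2) as well.

**LEMMA 2.2** *Let $u$ be a random index and $x\in C$. Suppose that $(f^0,C)$ and all the pairs $(f^u,C)$ belong to $\mathcal E(\tau,\mu,\gamma)$ and have continuously differentiable bifunctions. Suppose also that there are sets $Z_u$ and a number $\theta>0$ such that*

- *a) $f^u(y,\cdot)=f^0(y,\cdot)$ and $\nabla_1f^u(y,\cdot)=\nabla_1f^0(y,\cdot)$ for all $y\in C\setminus Z_u$;*
- *b) $\mathbb P(y\in Z_u)\le\theta$ for every $y\in C$;*
- *c) the corresponding gap functions satisfy $\psi^u_\alpha(x)>r\,\psi^0_\alpha(x)$ for every $u$.*

*Then computing $r$-estimates of $\psi_\alpha(x)$ on these instances requires at least $1/(3\theta)$ queries.*

*Proof.* Fix an oracle for $f^0$, and let the oracle for $f^u$ copy its answer whenever that answer is valid for $f^u$. Run on $f^0$ an algorithm that makes at most $N$ queries. Associate a point with each query: the queried point for (Q1) and the returned maximizer for (Q2).

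If this point is not in $Z_u$, the answer is valid for $f^u$. For (Q1) this is a). For (Q2), a) shows that the two objectives have the same value and gradient at the point, and first-order conditions characterize the maximizers of a concave program.

The points do not depend on $u$, so by b) the runs on $f^0$ and $f^u$ coincide with probability at least $1-N\theta$. By c), no number is an $r$-estimate for both instances. Hence the algorithm fails on $f^u$ with probability at least $2/3-N\theta$, on average over $u$. This quantity cannot exceed $1/3$. □

## 3. Mixed variational inequalities

The upper bounds rest on the behaviour of $f_\alpha(\cdot,x)$ along the rays that start at $x$.

**LEMMA 3.1** *Suppose that $(f,C)\in\mathcal E(\tau,\mu,\gamma)$ and that one of the following conditions holds:*

- *a) $(f,C)\in\mathcal M(\tau,\mu,\gamma)$ and $\Delta=0$;*
- *b) $\Delta\ge0$ and $f(y,\cdot)$ is $(-\tau-\Delta)$-concave on $C$ for all $y\in C$.*

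*Then, for all $x,y\in C$ and $t\in(0,1)$, the point $y_t=x+t(y-x)$ satisfies*

$$f_\alpha(y_t,x)\ \ge\ t f_\alpha(y,x)+\left[m\,t(1-t)-\Delta t^2/2\right]\|y-x\|^2. \tag{2}$$

*Proof.* Let $D=\|y-x\|$. By the definition of $m$, (2) is equivalent to

$$f(y_t,x)\ge t f(y,x)+\left[(\mu+\tau/2)\,t(1-t)-\Delta t^2/2\right]D^2. \tag{3}$$

a) Monotonicity between $y$ and $y_t$ and the $\tau$-convexity of $h$ give

$$\begin{aligned}\langle F(y_t),x-y_t\rangle&\ge t\langle F(y),x-y\rangle+\mu t(1-t)D^2,\\ h(x)-h(y_t)&\ge t\,(h(x)-h(y))+\tau t(1-t)D^2/2.\end{aligned}$$

Their sum is (3).

b) The $\tau$-convexity of $f(y_t,\cdot)$, monotonicity and the assumption on $f(y,\cdot)$ give, in this order,

$$\begin{aligned}(1-t)f(y_t,x)&\ge-t f(y_t,y)+\tau t(1-t)D^2/2,\\ -f(y_t,y)&\ge f(y,y_t)+\mu(1-t)^2D^2,\\ f(y,y_t)&\ge(1-t)f(y,x)-(\tau+\Delta)\,t(1-t)D^2/2.\end{aligned}$$

Chaining them and dividing by $1-t$ yields (3). □

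**THEOREM 3.2** *(Upper bounds). Suppose that $\tau\ge0$, (1) holds, $(f,C)\in\mathcal M(\tau,\mu,\gamma)$ and $x\in C$.*

*a) $\psi_\gamma(x)\le\psi_\alpha(x)\le\rho\,\psi_\gamma(x)$. Hence one query gives a $\rho$-estimate of $\psi_\alpha(x)$.*

*b) For any $r>1$, a deterministic algorithm computes an $r$-estimate with at most*

$$1+\Big(1+2\sqrt{\rho(\rho-1)/(r-1)}\Big)^n$$

*queries.*

*Proof.* Let $y$ maximize $f_\alpha(\cdot,x)$ over $C$.

a) The first inequality follows from $f_\gamma\le f_\alpha$. By (2),

$$\psi_\gamma(x)\ge f_\alpha(y_t,x)-kt^2\|y-x\|^2\ge t\,\psi_\alpha(x)+t\,[m-(m+k)t]\,\|y-x\|^2,$$

and the bracket vanishes for $t=1/\rho$.

b) First compute $\psi_\gamma(x)$. If it is zero, so is $\psi_\alpha(x)$, hence assume it is positive. Inequality (2) gives $(1-t)\psi_\alpha(x)\ge mt(1-t)\|y-x\|^2$. Dividing by $1-t$ and letting $t\uparrow1$, we get

$$m\|y-x\|^2\le\psi_\alpha(x)\le\rho\,\psi_\gamma(x).$$

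Thus $y$ lies in the ball of centre $x$ and radius $D_1=(\rho\psi_\gamma(x)/m)^{1/2}$. By the standard volume argument, this ball has a net of mesh $D_2=((r-1)\psi_\gamma(x)/k)^{1/2}$ with at most $(1+2D_1/D_2)^n$ points. Here $D_1^2/D_2^2=\rho(\rho-1)/(r-1)$.

For each point $w$ of the net compute

$$W(w)=\max\{\,f_\alpha(z,x)-k\|z-w\|^2\ :\ z\in C\,\}.$$

This takes one query (Q2), because the objective differs from $f_\gamma(\cdot,x)$ by a known affine function. Let $V$ be the largest of $\psi_\gamma(x)$ and the values $W(w)$. Considering the net point closest to $y$ gives $V\le\psi_\alpha(x)\le V+kD_2^2\le rV$. □

In the setting of Example 1 with $LD>2\mu>0$, part a) approximates the ordinary dual gap function $\psi_0$ within the factor $LD/(2\mu)$.

### 3.1. *A family of hard instances*

We now build a variational inequality in which the Minty subproblem at the origin reduces to the maximization of a function $H$ that we control. The construction works for any $k,m>0$. Set

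$$R:=\sqrt{k+m}\,/\,m,\qquad\text{so that}\quad mR^2=\rho.$$

**Definition 5** A function $p:\mathbb R^{n-1}\to[0,+\infty)$ is admissible if it is positively homogeneous of degree two and has a $2$-Lipschitz gradient.

An admissible function satisfies $p(v)\le\|v\|^2$, and $p+\|\cdot\|^2$ is convex.

Take a large number $M\ge k+2m$ and then $a\in(0,1)$ such that

$$m':=M-a^2(M+k)\in(m,\ m+1/M].$$

Let $b=\sqrt{1-a^2}$, so that $b^2=(k+m')/(M+k)$. Choose $T,\Lambda>0$ with

$$T^2\ge1+(M+k)R^2,\qquad \Lambda^2\ge mT^2\,\frac{M-m}{m'-m}.$$

These constants do not depend on $n$, and $M,a,T,\Lambda$ may be taken rational. Define

$$\chi(t):=\begin{cases}\sqrt{1+t^2},&0\le t\le a/b,\\ at+b,&t\ge a/b,\end{cases}\qquad\quad \Gamma(t,\sigma):=\begin{cases}2\sigma-t,&t\le\sigma,\\ \sigma^2/t,&t\ge\sigma,\end{cases}\quad(\sigma>0).$$

Given an admissible $p$, set

$$P(v):=M\|v\|^2+k\,p(v),\qquad s(v):=\chi\big(\sqrt{P(v)}\big),\qquad H(v):=s(v)^2-M\|v\|^2.$$

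**LEMMA 3.3** *(Properties of $s$ and $H$). Let $\varepsilon>0$. If $M$ is large enough, depending only on $k$, $m$ and $\varepsilon$, then the following statements hold for every $n\ge2$ and every admissible $p$:*

- *a) $s$ is convex and continuously differentiable, $\|\nabla s\|^2\le M-m'$, and $1\le s(v)\le T$ for $\|v\|\le R$;*
- *b) $H-k\|\cdot\|^2$ is concave;*
- *c) $H(0)=1$, and every $v$ with $\|v\|\le R$ satisfies*

$$\rho-\varepsilon-m(R-\|v\|)^2-k\left(\|v\|^2-p(v)\right)\ \le\ H(v)\ \le\ 1+k\,p(v). \tag{4}$$

*Proof.* The line $at+b$ is tangent to $\sqrt{1+t^2}$ at $t=a/b$. Hence $\chi$ is convex, $0\le\chi'\le a$, and

$$\max\{1,\ at+b\}\le\chi(t)\le\sqrt{1+t^2}. \tag{5}$$

The function $\Phi(w):=\chi(\sqrt w)^2$ has derivative $1$ for $w\le a^2/b^2$ and $a^2+ab/\sqrt w$ for $w\ge a^2/b^2$. So $\Phi$ is continuously differentiable and concave, with $0<\Phi'\le1$.

a) Since $s=\sqrt{\Phi\circ P}$ and $\Phi\ge1$, $s$ is continuously differentiable. The function $P$ is convex because $M\ge k$. Thus $\sqrt P$ is nonnegative, positively homogeneous and has convex sublevel sets, so it is sublinear. As $\sqrt{P(v)}\le\sqrt{M+k}\,\|v\|$, it is $\sqrt{M+k}$-Lipschitz. Therefore $s$ is convex and $\|\nabla s\|^2\le a^2(M+k)=M-m'$. The bounds on $s$ follow from (5).

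b) The gradient of $P$ is $2(M+k)$-Lipschitz. The concavity of $\Phi$ and $0<\Phi'\le1$ give

$$\begin{aligned}\Phi(P(w))&\le\Phi(P(v))+\Phi'(P(v))\,(P(w)-P(v))\\&\le\Phi(P(v))+\langle\nabla(\Phi\circ P)(v),w-v\rangle+(M+k)\|w-v\|^2\end{aligned}$$

for all $v,w$. Hence $\Phi\circ P-(M+k)\|\cdot\|^2=H-k\|\cdot\|^2$ is concave.

c) The value $H(0)=1$ and the upper bound follow from (5). Using (5) again, with $P(v)\ge M\|v\|^2$, we get

$$\begin{aligned}H(v)&\ge a^2P(v)+2ab\sqrt M\,\|v\|-M\|v\|^2\\&=2ab\sqrt M\,\|v\|-m'\|v\|^2-a^2k\left(\|v\|^2-p(v)\right).\end{aligned}$$

The last term is at least $-k(\|v\|^2-p(v))$. As $M\to+\infty$, we have $m'\to m$ and $ab\sqrt M\to\sqrt{k+m}=mR$. So the sum of the first two terms converges, uniformly for $\|v\|\le R$, to $2mR\|v\|-m\|v\|^2=\rho-m(R-\|v\|)^2$. □

Let $K\subseteq\mathbb R^{n-1}$ be a closed convex set with $0\in K\subseteq B_R$, where $B_R$ is the closed ball of radius $R$ centred at the origin. Writing $y=(y_0,v)\in\mathbb R\times\mathbb R^{n-1}$, define

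$$C:=[0,\,T/\Lambda]\times K,\qquad G(y):=\big(-\Lambda\,\Gamma(\Lambda y_0,s(v)),\ Mv\big),\qquad g(x,y):=\langle G(x),y-x\rangle. \tag{6}$$

**PROPOSITION 3.4** *(Embedding). For every admissible $p$ and every $K$ as above, $G$ is continuously differentiable, $(g,C)\in\mathcal E(0,m,-2k)$ and*

$$\max\{\,g(y,0):y\in C\,\}=\max\{\,H(v):v\in K\,\}.$$

*Proof.* A direct computation gives

$$\Gamma(t,\sigma)=\max_{0\le\lambda\le1}\,(2\lambda\sigma-\lambda^2t),\qquad t\,\Gamma(t,\sigma)=\sigma^2-(\sigma-t)_+^2 .$$

Thus $\Gamma$ is jointly convex and increasing in $\sigma$. It is continuously differentiable, with $\partial_t\Gamma=-\lambda^2$ and $\partial_\sigma\Gamma=2\lambda$, where $\lambda=1$ if $t\le\sigma$ and $\lambda=\sigma/t$ otherwise. So $G$ is continuously differentiable. Clearly $g(x,\cdot)$ is affine.

*Concavity.* For $y=(y_0,v)$ and $x=(x_0,w)$ in $C$, the second identity above yields

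$$g(y,x)=H(v)-\big(s(v)-\Lambda y_0\big)_+^2-\Lambda x_0\,\Gamma(\Lambda y_0,s(v))+M\langle v,w\rangle. \tag{7}$$

Since $s$ is convex and $x_0\ge0$, each term after $H(v)$, taken with its sign, is concave in $y$. By Lemma 3.3 b), $g(\cdot,x)$ is $(-2k)$-concave.

*Monotonicity.* For $y\in C$ and $\xi=(\xi_0,\zeta)\in\mathbb R\times\mathbb R^{n-1}$,

$$\langle\nabla G(y)\xi,\xi\rangle=\Lambda^2\lambda^2\xi_0^2-2\Lambda\lambda\,\xi_0\langle\nabla s(v),\zeta\rangle+M\|\zeta\|^2. \tag{8}$$

Here $1/T\le\lambda\le1$, because $s(v)\ge1$ and $\Lambda y_0\le T$. Young's inequality and Lemma 3.3 a) give

$$2\Lambda\lambda\,|\xi_0|\,\|\nabla s(v)\|\,\|\zeta\|\le\frac{M-m'}{M-m}\,\Lambda^2\lambda^2\xi_0^2+(M-m)\|\zeta\|^2 .$$

By the choice of $\Lambda$, it follows that

$$\langle\nabla G(y)\xi,\xi\rangle\ge\frac{m'-m}{M-m}\,\frac{\Lambda^2}{T^2}\,\xi_0^2+m\|\zeta\|^2\ge m\|\xi\|^2 .$$

Integration along segments shows that $g$ is $m$-monotone on $C$.

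*Value.* By (7), $g(y,0)=H(v)-(s(v)-\Lambda y_0)_+^2\le H(v)$. Equality holds for $y_0=T/\Lambda$, since $s\le T$ on $K$. □

### 3.2. *Lower bounds*

The NP-hardness results use a known fact on norm maximization (see [11, 12]). We include a short derivation of the precise form that is needed.

It relies on the hardness of label cover, which follows from [13, 14]. An instance is a bipartite graph with edge set $E$, together with a map $\pi_e:\Sigma\to\Sigma$ for each edge, where $\Sigma$ is a finite set. A labelling of the vertices by elements of $\Sigma$ satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. For every $\sigma>0$ there is $\Sigma$ for which the following two cases are NP-hard to distinguish: some labelling satisfies all the edges, or no labelling satisfies more than $\sigma|E|$ edges.

**LEMMA 3.5** *Fix $0<\varepsilon<R/2$. For polytopes $K$ given by rational inequalities, with $0\in K\subseteq B_R$, it is NP-hard to distinguish $\max_K\|v\|\ge R-\varepsilon$ from $\max_K\|v\|\le\varepsilon$.*

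*Proof.* Take a label cover instance with $\sigma=\varepsilon^2/R^2$. For $z\in\mathbb R^\Sigma$, let $(\pi_ez)_j$ be the sum of the $z_i$ with $\pi_e(i)=j$. Let $Q$ be the polytope of the families $(z^e)_{e\in E}$ of nonnegative vectors in $\mathbb R^\Sigma$, each with coordinate sum at most $1$, such that

- $z^e=z^{e'}$ whenever $e$ and $e'$ have the same left end;
- $\pi_ez^e=\pi_{e'}z^{e'}$ whenever they have the same right end.

Then $0\in Q$ and $\|z\|^2\le|E|$ on $Q$. A labelling that satisfies all the edges gives a $0/1$ point of $Q$ with $\|z\|^2=|E|$.

Conversely, given $z\in Q$, label the vertices independently at random. Use the probabilities $z^e$ at the left end of $e$ and $\pi_ez^e$ at its right end, and assign any missing mass arbitrarily. The edge $e$ is satisfied with probability at least $\|\pi_ez^e\|^2\ge\|z^e\|^2$. Hence $\|z\|^2\le\sigma|E|$ on $Q$ in the second case.

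It remains to take $K=cQ$, with $c$ rational and $R-\varepsilon\le c\sqrt{|E|}\le R$. □

**THEOREM 3.6** *(Optimality of $\rho$). Suppose that $\tau\ge0$ and (1) holds, and fix $r\in[1,\rho)$.*

*a) For any $n\ge2$, every randomized algorithm that computes $r$-estimates on $\mathcal M(\tau,\mu,\gamma)$ in dimension $n$ needs at least*

$$\frac13\exp\!\left(\frac{\delta^2(n-1)}{2}\right)\ \text{ queries},\qquad\text{where}\quad\delta=\frac{\rho-r}{6\rho(\rho-1)} .$$

*This holds even if $f$ is continuously differentiable and $C$ is the product of an interval and a ball.*

*b) Computing $r$-estimates on $\mathcal M(\tau,\mu,\gamma)$ is NP-hard. This holds even if $f$ is a fixed, explicit, continuously differentiable bifunction in each dimension, $x=0$, and the only input is a rational polytope $C$.*

*Proof.* Let $f=g+q$, with $g$ and $C$ given by (6). By Lemma 2.1 and Proposition 3.4, $(f,C)\in\mathcal M(\tau,\mu,\gamma)$ and $\psi_\alpha(0)=\max_KH$.

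a) Take $K=B_R$ and $\varepsilon=(\rho-r)/3$, and note that $0<\delta<1$. Let $f^0$ be the instance given by $p=0$. For $u$ uniformly distributed on the unit sphere of $\mathbb R^{n-1}$, let $f^u$ be the instance given by

$$p_u(v):=\big(\langle u,v\rangle-\delta\|v\|\big)_+^2 .$$

We check that $p_u$ is admissible. It is nonnegative, positively homogeneous of degree two and continuously differentiable. It vanishes, together with its gradient, outside the open convex cone $\Omega_u=\{v:\langle u,v\rangle>\delta\|v\|\}$. On $\Omega_u$, with $\hat v=v/\|v\|$,

$$\nabla^2p_u(v)=2(u-\delta\hat v)(u-\delta\hat v)^T-2\delta\,(\langle u,\hat v\rangle-\delta)\,(I-\hat v\hat v^T).$$

Since $\|u-\delta\hat v\|^2\le1-\delta^2$ there, this is the difference of two positive semidefinite matrices of norm at most $2$. Its norm is therefore at most $2$, and $\nabla p_u$ is $2$-Lipschitz.

Now apply Lemma 2.2 with $Z_u=\mathbb R\times\Omega_u$. Outside $Z_u$ the two instances have the same $G$ and $\nabla G$, which gives condition a). Condition b) holds with $\theta=\exp(-\delta^2(n-1)/2)$ by the standard bound on the measure of a spherical cap [15, Lemma 2.2]. Finally, Lemma 3.3 c) gives $\psi^0_\alpha(0)=1$. Since $p_u(Ru)=(1-\delta)^2R^2$ and $kR^2=\rho(\rho-1)$, inequality (4) at $v=Ru$ gives

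$$\psi^u_\alpha(0)\ge\rho-\varepsilon-2\delta kR^2=\rho-\tfrac23(\rho-r)>r,$$

which is condition c).

b) Take $p(v)=\|v\|^2$ and let $K$ be a polytope from Lemma 3.5. By (4), the two cases of that lemma give, respectively,

$$\psi_\alpha(0)\ge\rho-\varepsilon-m\varepsilon^2\qquad\text{and}\qquad\psi_\alpha(0)\le1+k\varepsilon^2 .$$

Fix $\varepsilon$ so small that the first bound exceeds $r$ times the second. Then any $r$-estimate distinguishes the two cases. □

Theorems 3.2 and 3.6 determine the query complexity for every factor $r>1$, up to the constant in the exponent.

**COROLLARY 3.7** *Suppose that $\tau\ge0$ and (1) holds. On $\mathcal M(\tau,\mu,\gamma)$, one query gives an $r$-estimate if $r\ge\rho$, while $2^{\Theta(n)}$ queries are necessary and sufficient for any fixed $r\in(1,\rho)$.*

The hard instances are easy to solve. If $\alpha>-\tau$, they are equivalent to the variational inequality with operator $G+(\alpha+\tau)I/2$. This operator is strongly monotone and Lipschitz on $C$ with constants independent of $n$, so the projection method converges linearly at a rate independent of $n$. What is hard is to evaluate $\psi_\alpha$, or to find $z\in C$ with $f_\alpha(z,x)\ge\psi_\alpha(x)/r$. In particular, the maximizer that defines the descent direction of [6, Theorem 4.5] is intractable throughout the window (1).

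The case $\gamma<\alpha=2\mu+\tau$, where $\psi_\alpha$ is still a gap function, follows too. Applying Theorem 3.6 with a slightly larger $\mu$ makes $\rho$ arbitrarily large, so both lower bounds hold for every constant factor.

Notice also that constraints are essential for plain variational inequalities. If $C=\mathbb R^n$ and $h=0$, then letting $y\to\infty$ along rays shows that $\gamma$-concavity forces $F$ to be affine.

## 4. General equilibrium problems

Inequality (2) with $\Delta=0$ prevents $f_\alpha(\cdot,x)$ from staying close to zero along a long ray. For a general bifunction the three moduli do not prevent this, as the following lemma shows.

**LEMMA 4.1** *Given $\eta\in(0,1]$, let*

$$\omega_\eta(x,y):=(y-x)\left(\frac{y\,(x+\eta)}{y+\eta}-\frac{4\eta}{x+\eta}\right).$$

*Then $(\omega_\eta,[0,1])\in\mathcal E(0,1,0)$, and $0\le\omega_\eta(x,0)\le4\eta$ for all $x\in[0,1]$.*

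*Proof.* Put $X=x+\eta$ and $Y=y+\eta$, which lie in $[\eta,2]$. Then

$$\omega_\eta(x,y)=X(Y-X)+\eta\left(\frac{X^2}{Y}-X\right)+4\eta\left(1-\frac YX\right).$$

Its second derivatives are

$$\partial_y^2\omega_\eta=\frac{2\eta X^2}{Y^3}\ge0,\qquad\partial_x^2\omega_\eta=-2+\frac{2\eta}{Y}-\frac{8\eta Y}{X^3}\le0 .$$

Moreover,

$$\omega_\eta(x,y)+\omega_\eta(y,x)=-(x-y)^2\left(1+\frac{\eta\,(4-X-Y)}{XY}\right)\le-(x-y)^2 .$$

Finally, $\omega_\eta(x,0)=4\eta x/(x+\eta)$. □

Adding a multiple of $\omega_\eta$ therefore raises the monotonicity in one coordinate by any desired amount. It preserves convexity and concavity, and for small $\eta$ it hardly changes the Minty subproblem at the origin.

**THEOREM 4.2** *(No constant factor). Suppose that $\tau\ge0$ and (1) holds, and fix any $r\ge1$.*

*a) There is no finite $N$ such that a randomized algorithm computes $r$-estimates on $\mathcal E(\tau,\mu,\gamma)$ with $N$ queries. This holds even if $C=[0,1]$, $x=0$ and $f$ is continuously differentiable.*

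*b) Computing $r$-estimates on $\mathcal E(\tau,\mu,\gamma)$ is NP-hard. This holds even if $f$ is a fixed, explicit, continuously differentiable bifunction in each dimension, $x=0$, and the only input is a rational polytope $C$.*

*Proof.*
a) Given an integer $J\ge1$, let $\delta=1/(4J)$. Choose disjoint open intervals $Z_j=(x_j-\delta,x_j+\delta)$, $j=1,\dots,J$, contained in $[1/2,1]$. With $c=\min\{k/6,\ m/2\}$, define

$$B_j(x):=c\,\delta^2\left(1-(x-x_j)^2/\delta^2\right)_+^2,\qquad g^0:=2m\,\omega_\eta,\qquad g^j(x,y):=g^0(x,y)+B_j(x)(x-y).$$

The function $B_j$ has a Lipschitz derivative, with $|B_j'|\le2c\delta\le m$ and $|B_j''|\le8c$ almost everywhere. The first bound shows that $g^j$ is $m$-monotone. The second derivative of $B_j(x)(x-y)$ in $x$ is at most $8c+4c\delta\le2k$ almost everywhere, so $g^j(\cdot,y)$ is $(-2k)$-concave. The added term is affine in $y$. Hence $g^0$ and all the $g^j$ give pairs in $\mathcal E(0,m,-2k)$.

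By Lemmas 2.1 and 4.1, the bifunctions $f^j=g^j+q$, $j=0,\dots,J$, give pairs in $\mathcal E(\tau,\mu,\gamma)$ with

$$\psi^0_\alpha(0)\le8m\eta,\qquad\psi^j_\alpha(0)\ge g^j(x_j,0)\ge c\,\delta^2/2\quad(j\ge1).$$

Choose $\eta\in(0,1]$ with $8mr\eta<c\delta^2/2$. Both $B_j$ and $B_j'$ vanish outside $Z_j$, so Lemma 2.2 applies with $j$ uniform in $\{1,\dots,J\}$ and $\theta=1/J$. At least $J/3$ queries are needed, and $J$ is arbitrary.

b) Choose $m_0>0$ such that $\rho_0:=(k+m_0)/m_0>r$. Carry out the construction of Section 3.1 with $m_0$ in place of $m$, with $p(v)=\|v\|^2$, and with $M$ large enough that also $M\ge2m$. Let $g$ and $C$ be given by (6). From (8), $\lambda\le1$ and $\|\nabla s\|^2\le M$, we get

$$\langle\nabla G(y)\xi,\xi\rangle\ge\frac M2\|\zeta\|^2-2\Lambda^2\xi_0^2\ge m\|\xi\|^2-(m+2\Lambda^2)\,\xi_0^2 .$$

So $g$ can fall short of $m$-monotonicity only through the first coordinate. Let $\ell=T/\Lambda$, take $A\ge\ell^2(m+2\Lambda^2)$, and set

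$$\tilde g(x,y):=g(x,y)+A\,\omega_\eta(x_0/\ell,\ y_0/\ell).$$

By Proposition 3.4 and Lemma 4.1, $(\tilde g,C)\in\mathcal E(0,m,-2k)$. If $4A\eta\le\varepsilon$, Lemma 2.1 shows that $f=\tilde g+q$ gives a pair in $\mathcal E(\tau,\mu,\gamma)$ with

$$\max_KH\le\psi_\alpha(0)\le\max_KH+\varepsilon .$$

By (4), the two cases of Lemma 3.5 now give $\psi_\alpha(0)\ge\rho_0-\varepsilon-m_0\varepsilon^2$ and $\psi_\alpha(0)\le1+k\varepsilon^2+\varepsilon$, respectively. For a small enough fixed $\varepsilon$, any $r$-estimate distinguishes them. □

The curvature of $\omega_\eta(x,\cdot)$ is unbounded as $\eta\downarrow0$. This cannot be avoided, since an upper bound on the curvature in the second variable restores a finite factor.

**PROPOSITION 4.3** *Suppose that $\tau\ge0$, (1) holds, $(f,C)\in\mathcal E(\tau,\mu,\gamma)$ and there exists $\Delta\ge0$ such that $f(y,\cdot)$ is $(-\tau-\Delta)$-concave on $C$ for all $y\in C$. Then*

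$$\psi_\gamma(x)\le\psi_\alpha(x)\le\frac{2\mu+\tau-\gamma+\Delta}{2\mu+\tau-\alpha}\ \psi_\gamma(x),\qquad\forall\,x\in C.$$

*Proof.* Repeat the proof of Theorem 3.2 a), using Lemma 3.1 b) and $t=m/(m+k+\Delta/2)$. □

The instances of Theorem 3.6 satisfy this assumption with $\Delta=0$, so the factor is optimal in that case. We do not claim that it is optimal for $\Delta>0$.

## 5. Conclusions

The paper studies the range of $\alpha$ in which monotonicity guarantees that $\psi_\alpha$ is a finite gap function but the program that defines it need not be concave. For mixed variational inequalities, the two thresholds $\gamma$ and $2\mu+\tau$ of [6] determine the best tractable approximation factor exactly, and the trivial estimate $\psi_\gamma$ attains it. For general bifunctions no constant factor is tractable in this range. Table 1 collects the results.

**Table 1.** Worst-case cost of an $r$-estimate of $\psi_\alpha(x)$ for fixed parameters with $\tau\ge0$ and $\alpha<2\mu+\tau$, where $\rho=(2\mu+\tau-\gamma)/(2\mu+\tau-\alpha)$.

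| | mixed variational inequalities | general bifunctions |
|---|---|---|
| $\alpha\le\gamma$, $r\ge1$ | one concave program | one concave program |
| $\alpha>\gamma$, $r\ge\rho$ | one concave program | NP-hard; unboundedly many queries |
| $\alpha>\gamma$, $1<r<\rho$ | NP-hard; $2^{\Theta(n)}$ queries | NP-hard; unboundedly many queries |

The lower bounds concern the classes defined by the three moduli alone. The Lipschitz constants of the instances in Theorem 3.6 do not depend on $n$, but they grow as $r$ approaches $\rho$, and the point of evaluation lies on the boundary of $C$. Better factors may be available under additional bounds on the derivatives, or at points deep inside $C$.

## References

[1] Nguyen S, Dupuis C. An efficient method for computing traffic equilibria in networks with asymmetric transportation costs. Transportation Sci. 1984;18:185–202.

[2] Yamashita N, Fukushima M. Equivalent unconstrained minimization and global error bounds for variational inequality problems. SIAM J Control Optim. 1997;35:273–284.

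[3] Mastroeni G. Gap functions and descent methods for Minty variational inequality. In: Qi L, Teo K, Yang X, editors. Optimization and control with applications. New York: Springer; 2005.

[4] Quoc TD, Muu LD. Iterative methods for solving monotone equilibrium problems via dual gap functions. Comput Optim Appl. 2012;51:709–728.

[5] Juditsky A, Nemirovski A. On well-structured convex-concave saddle point problems and variational inequalities with monotone operators. 2021. arXiv:2102.01002.

[6] Bigi G, Passacantando M. Auxiliary problem principles for equilibria. Optimization. 2017;66:1955–1972.

[7] Carlier G. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. SIAM J Optim. 2023;33:1463–1472.

[8] Anagnostides I, Farina G, Sandholm T, Zhang BH. A polynomial-time algorithm for variational inequalities under the Minty condition. 2025. arXiv:2504.03432.

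[9] Nemirovsky AS, Yudin DB. Problem complexity and method efficiency in optimization. New York: Wiley; 1983.

[10] Brieden A, Gritzmann P, Kannan R, Klee V, Lovász L, Simonovits M. Deterministic and randomized polynomial-time approximation of radii. Mathematika. 2001;48:63–105.

[11] Bellare M, Rogaway P. The complexity of approximating a nonlinear program. Math Program. 1995;69:429–441.

[12] Brieden A. Geometric optimization problems likely not contained in APX. Discrete Comput Geom. 2002;28:201–209.

[13] Arora S, Lund C, Motwani R, Sudan M, Szegedy M. Proof verification and the hardness of approximation problems. J ACM. 1998;45:501–555.

[14] Raz R. A parallel repetition theorem. SIAM J Comput. 1998;27:763–803.

[15] Ball K. An elementary introduction to modern convex geometry. In: Levy S, editor. Flavors of geometry. Cambridge: Cambridge University Press; 1997. p. 1–58.
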